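# The Best and the Worst Order of Servers in a Long Line With Large Batches and the Queue Skipping Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ single-server Markovian stations in series under the queue skipping policy. A station which is offered a batch keeps the larger of this batch and its current contents and passes the smaller one on. Whatever the last station passes on is lost. The servers have different speeds, and we ask in which order they should stand. For single arrivals the classical answer is "fastest first". We let $n$ and the mean batch size tend to infinity, at arbitrary relative rates, under a fixed load $\rho<1$. The speeds are bounded away from zero and infinity, and the batch size divided by its mean is uniformly integrable. The arrival intensity may be periodic, and the service intensities may share a periodic factor. We show that the largest possible decay exponent of the loss probability is $\rho-1-\log\rho$. It is attained if and only if fast and slow servers are spread evenly along the line, as they are in a random order. The smallest possible exponent is also found explicitly. It is attained by the slowest-first order and, if the speeds differ by a factor of at most 2, by the fastest-first order.

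**keywords:** queue skipping policy, ordered entry, heterogeneous servers, time-varying queueing system, loss probability, large deviations.

## 1 Introduction

The owner of several servers of unequal speeds has to decide which of them is offered work first. In an ordered-entry loss system [3] each job takes the first idle server in a fixed list. If the service times are exponential, the losses are smallest when the list goes from the fastest server to the slowest [2, 10, 12]; see [9] for an extension. With other service time distributions the rule can fail [1].

The queue skipping policy was proposed by Marin and Rossi [7] as a way to keep a server busy. They found the stationary distribution of one station. Zeifman, Razumchik, Satin and Kovalev [13] bounded its rate of convergence under time-varying intensities. They motivate the policy by a line of stations, each fed by the batches which the previous one discards (Fig. 1 in [13]). They note that this line resembles an ordered-entry system and that the policy raises the utilization of the servers, but their analysis concerns one station. To our knowledge the order of unequal servers in such a line has not been studied.

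When all batches have size 1, the line is an ordered-entry system and the fastest server should come first. For large batches the answer is different. An arrival tends to push the smaller batches one station further, so a batch visits many servers. If fast and slow servers alternate, every batch is in effect served at the average speed. If the servers are sorted, in either direction, this averaging is lost.

Our results hold in the regime described in the abstract (assumptions (A1)–(A3) below), with speeds $\mu_1,\dots,\mu_n$ of average 1. They are as follows.

- For every order, the exponent of the loss probability lies asymptotically between
$$I_n=\max_{\theta>0}\Big\{\frac1n\sum_{j=1}^n\log(1+\theta\mu_j)-\theta\rho\Big\}\quad\text{and}\quad I^*=\rho-1-\log\rho .$$
Neither value depends on the batch size distribution or on the shape of the periodic intensities.

- The exponent tends to $I^*$ if and only if $\max_J|\mu_1+\dots+\mu_J-J|=o(n)$.

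- The slowest-first order has exponent $I_n+o(1)$. So does the fastest-first order, if the speeds differ by a factor of at most 2 or if $\rho$ is close enough to 1. Under this condition the classical optimal order is, on the exponential scale, a worst one.

- Suppose the batches are geometric, the intensities are constant, and $n^{-1}\sum|\mu_j-1|$ stays away from zero. Then the line with skipping, in any order, loses exponentially more customers than the fastest-first line without skipping.

The results concern exponents only. When the condition in the third item fails, we do not find the exponent of the fastest-first order, although the first two items still apply to it.

The proofs use standard tools: a Lyapunov function, an exponential change of measure [11], and a perturbed test function [6] for the periodic terms. Attaching weights to the events "at least $k$ customers" follows [13]. The main new step is a choice of weights which performs the averaging of the speeds.

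Section 2 describes the line. In Section 3 we derive an upper and a lower bound for the loss probability and obtain the Theorem and Corollaries 1–3. Section 4 contains two examples, and Section 5 the conclusion.

## 2 System description

Batches arrive at station 1 according to a Poisson process with intensity $\lambda\alpha(t)$. Their sizes are independent copies of an integer random variable $b\ge1$ with mean $m$. Station $j$ holds $X_j(t)$ customers and has its own Poisson clock with intensity $\mu_j\sigma(t)$. Each tick removes one customer, if there is any. The functions $\alpha$ and $\sigma$ are fixed, non-negative, bounded and 1-periodic, with $\int_0^1\alpha=\int_0^1\sigma=1$. Thus
$$g(t)=\int_0^t(\sigma(u)-\alpha(u))\,du$$
satisfies $|g|\le1$.

When station $j$ is offered a batch of size $b'$, it keeps $\max(X_j,b')$ customers and instantly offers $\min(X_j,b')$ customers to station $j+1$. The customers passed on by station $n$ are lost.

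Put $Z_j=\min_{i\le j}X_i$ and $F_k=\#\{j:Z_j\ge k\}$. Call the cell $(j,k)$, $k\ge1$, *occupied* if $X_j\ge k$. Two properties follow directly from the rules.

**(P1)** When a batch of size $b$ arrives, station $j$ passes on $\min(b,Z_j)$ customers. The newly occupied cells are exactly $(F_k+1,k)$, for those $k\le b$ for which $F_k<n$.

**(P2)** For fixed clocks and arrival times, the states, the numbers of served customers and the batches passed on are non-decreasing functions of the initial state and of the batch sizes.

Let $\ell(T)$ be the mean number of customers lost in $[0,T]$ by the initially empty line. By (P2) and periodicity, $\ell$ is superadditive on the integers. Hence the loss probability
$$\pi_n=\lim_{T\to\infty}\frac{\ell(T)}{\lambda mT}=\sup_{T\in\mathbb N}\frac{\ell(T)}{\lambda mT}\tag{1}$$
is well defined.

We consider any sequence of lines with $n\to\infty$. The speeds, their order, $\lambda$ and the distribution of $b$ may depend on $n$, subject to the following assumptions.

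**(A1)** $\mu_-\le\mu_j\le\mu_+$ for fixed $0<\mu_-\le\mu_+<\infty$, and $\sum_j\mu_j=n$.

**(A2)** $\lambda m=\rho n$ for a fixed $\rho\in(0,1)$.

**(A3)** $m\to\infty$, and the variables $b/m$ are uniformly integrable.

No relation between $m$ and $n$ is required. The second part of (A3) holds if $\mathbf Eb^2=O(m^2)$, in particular for geometric and for constant batch sizes.

We write $V_J=\mu_1+\dots+\mu_J$ and
$$R_n=-\frac1n\log\pi_n,\qquad D_n=\frac1n\max_{J\le n}|V_J-J| .$$
We call $R_n$ the *loss exponent* and $D_n$ the *imbalance* of the order.

## 3 Main result

Assumptions (A1)–(A3) are in force throughout. The *drift* of a function of $(t,X)$ is its partial derivative in $t$ plus the generator applied to it. Inequalities are asserted for large $n$. The terms $O(\cdot)$ and $o(\cdot)$ are uniform in the time and the state, but may depend on the parameters fixed during a proof.

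We begin with the upper bound. In it the speeds may be replaced by any numbers with nearly the same partial sums.

**Lemma 1.** *Let $u_j\in[\mu_-,\mu_+]$ satisfy $\max_J|\sum_{j\le J}(u_j-\mu_j)|=o(n)$. Fix $\theta>0$ and put $w(u)=\log(1+\theta u)$. Then*
$$\log\pi_n\le\theta\rho n-\sum_{j=1}^n w(u_j)+o(n).$$

*Proof.* **Step 1: reduction to bounded batches.** Fix $\delta\in(0,1/2)$. For a constant $C$ chosen below, put
$$r=\lceil\delta n\rceil,\qquad K_0=\lceil\delta m\rceil,\qquad K_1=\lceil Cm\rceil,\qquad K=K_0+K_1 .$$

Wherever a batch is placed, it is served with intensity at least $\mu_-\sigma(t)$. Compare the line with the infinite-server queue having this service intensity. The number of batches with more than $K_1$ customers left at time $t$ is stochastically at most a Poisson variable with mean
$$\lambda\sum_{i\ge0}\mathbf P\big(b>K_1+\Pi(\mu_-i)\big)\le\lambda\Big(1+\frac1{\mu_-}\Big)\mathbf E(b-K_1)^+ ,$$
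where $\Pi$ is an independent Poisson process of rate 1. By (A2) and (A3), this mean is an arbitrarily small multiple of $n$ when $C$ is large. Fix $C$ so that $\mathbf P(Z_r(t)>K_1)\le e^{-nw(\mu_+)}$ for all $t$.

Stations $r+1,\dots,n$ receive batches of sizes $b'=\min(b,Z_r)$. Their loss equals their input minus the customers served or still present. By (P2), cutting each $b'$ to $\min(b',K_1)$ therefore reduces the loss by at most the sum of the amounts $(b'-K_1)^+$. The mean rate of these amounts is at most $\lambda\alpha(t)m\,\mathbf P(Z_r(t)>K_1)$. Raising the sizes afterwards to $\min(b,K_1)$ can only increase the loss.

The resulting line has the state $(\hat X_j-K_0)^+$, where $\hat X$ is the initially empty line of these $n'=n-r$ stations fed by batches of size $\hat b=\min(b,K_1)+K_0$. Consequently
$$\pi_n\le e^{-nw(\mu_+)}+\sup_t\mathbf P\big(\min_j\hat X_j(t)>K_0\big).\tag{2}$$
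Renumber these stations $1,\dots,n'$. From now on $F_k$ refers to $\hat X$, and $\hat B_k=\mathbf P(\hat b\ge k)$.

**Step 2: a Lyapunov function.** Fix $\varepsilon\in(0,1)$ and put $N=\varepsilon n$, $\kappa=1-\delta$. Define the weights of the levels by
$$\gamma_k=\frac{\theta\lambda\hat B_k}{\kappa^2N}+\frac1K,\qquad d_K=1,\qquad d_{k-1}=(1-\gamma_k)d_k\quad(1\le k\le K).$$
Define the weights $a_j$ of the stations recursively, starting from $A_0=1$ and $M_0=\mu_-$:
$$v_j=\frac{M_j}{A_j},\quad A_{j+1}=A_j(1+\theta v_j)^{1/N},\quad a_{j+1}=A_{j+1}-A_j,\quad M_{j+1}=M_j+\mu_{j+1}a_{j+1}.$$
Thus $v_j\in[\mu_-,\mu_+]$ is a moving average of the speeds. We have $\gamma_k=O(1/m)$ and $a_j=O(1/n)$. The numbers $d_k$ and $A_j$ are bounded away from zero and infinity.

Put
$$U=\sum_{k=1}^Kd_k\Big(1+\sum_ja_j\mathbf 1\{\hat X_j\ge k\}\Big),$$
$$G=\sum_{k=1}^K\gamma_kd_k\sum_j\mu_ja_j\mathbf 1\{\hat X_j\ge k\}=\sum_j\mu_ja_j(d_{\hat X_j}-d_0),$$
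and $W=U+\kappa g(t)G$. The cell $(j,k)$ has the weight $a_jd_k(1+O(1/m))$ in $W$. Hence $W=(1+o(1))U$, and $W$ is of order $m$. We estimate the three parts of the drift of $W^N$.

The partial derivative in $t$ equals $\kappa(\sigma-\alpha)NW^{N-1}G$.

A service at station $j$ lowers $W$ by $(1+o(1))a_jd_{\hat X_j}$, which is $o(W/N)$. So the services contribute at most $-\kappa\sigma NW^{N-1}G$.

By (P1), an arrival raises $U$ by $\Delta=\sum d_ka_{F_k+1}=O(U/n)$, where the sum is over $k\le\hat b$ with $F_k<n'$. The numbers $d_kA_{F_k}/U$ sum to at most 1. The function $y\mapsto(1+y)^N-1$ is convex and vanishes at 0. Jensen's inequality, with the same range of summation, gives
$$\Big(1+\frac\Delta U\Big)^N-1\le\sum\frac{d_kA_{F_k}}U\Big[\Big(\frac{A_{F_k+1}}{A_{F_k}}\Big)^N-1\Big]\le\frac\theta U\sum_{k\le\hat b}d_kM_{F_k}.$$
The relative jump of $W$ is $(1+o(1))\Delta/U$, and $N\Delta/U$ is bounded. So the arrivals contribute at most
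$$\kappa^{-1}\alpha W^{N-1}\theta\lambda\sum_k\hat B_kd_kM_{F_k}.$$

Now let $S_k=\mu_-+\sum_j\mu_ja_j\mathbf 1\{\hat X_j\ge k\}$. Then $S_k\ge M_{F_k}$ and $\sum_kd_kS_k\ge\mu_-U$. Since $\sum_k\gamma_kd_k=1-d_0\le1$,
$$G\ge\sum_k\gamma_kd_kS_k-\mu_-\ge\frac{\theta\lambda}{\kappa^2N}\sum_k\hat B_kd_kM_{F_k}+\mu_-\Big(\frac UK-1\Big).$$
Add the three parts and use $W\le2U$. The drift of $W^N$ is at most
$$\kappa\mu_-\alpha\,NW^{N-1}\Big(1-\frac W{2K}\Big)\le\frac{\kappa\mu_-\alpha}{2K}\big((2K)^N-W^N\big),$$
where the last step is the convexity of $y^N$. Initially $W\le K$, and therefore $\mathbf EW^N\le(2K)^N$ at all times.

If $\min_j\hat X_j>K_0$, then $W\ge K_0d_0A_{n'}/2$. Moreover
$$N\log A_{n'}=\sum_{j=0}^{n'-1}w(v_j),\qquad -N\log d_0\le\kappa^{-2}(1+\delta)\theta\rho n+N+o(n).$$
Markov's inequality gives
$$\log\mathbf P\big(\min_j\hat X_j(t)>K_0\big)\le\frac{1+\delta}{\kappa^2}\theta\rho n-\sum_{j=0}^{n'-1}w(v_j)+N\Big(1+\log\frac{4K}{K_0}\Big)+o(n).\tag{3}$$

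**Step 3: averaging.** The recursion yields
$$v_{j+1}-v_j=\big(1-e^{-w(v_j)/N}\big)(\mu_{j+1}-v_j).$$
By Taylor's formula,
$$w'(v_j)(\mu_{j+1}-v_j)=N\big[\log w(v_{j+1})-\log w(v_j)\big]+O(1/N).$$
Since $w$ is concave,
$$w(u_{j+1})-w(v_j)\le w'(v_j)(\mu_{j+1}-v_j)+w'(v_j)(u_{j+1}-\mu_{j+1}).$$
Sum this over $0\le j<n'$. The first terms on the right telescope and give at most $N\log(w(\mu_+)/w(\mu_-))+O(1)$. The sequence $w'(v_j)$ has total variation $O(n/N)=O(1)$, so summation by parts shows that the second terms give $o(n)$.

The $r$ removed stations account for at most $rw(\mu_+)$ in the sum $\sum w(u_j)$. Insert these estimates into (3) and (2). Let $n\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$; note that $K/K_0$ does not depend on $\varepsilon$. ∎

For the lower bound we fill the line one station at a time. At each moment we speed up the arrivals of only those batches which are large enough to last until the line overflows.

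**Lemma 2.** *Let $h_1,\dots,h_n$ lie in a fixed compact subset of $(0,\infty)$. Suppose that $\sum_j\mu_jh_j\le\rho n$ and that*
$$p_j:=\mu_+\sum_{i<j}(h_{i+1}-h_i)^+\le\mu_-h_j\quad\text{for all }j.\tag{4}$$
*Then*
$$\log\pi_n\ge-\sum_{j=1}^n(h_j-1-\log h_j)-o(n).$$

*Proof.* **Step 1: the change of measure.** Fix a small $\delta>0$. Append stations $n+1,\dots,n'$, where now $n'=n+\lceil2\delta n\rceil$, and give them $\mu_j=1$ and $h_j=h_n$. They do not affect the first $n$ stations, and every customer found in them has been lost by the original line. Multiply all $h_j$ by a common factor $1-O(\delta)$ so that
$$\sum_{j\le n'}\mu_jh_j\le(1-3\delta)\rho n .$$
Condition (4) is preserved. The sum of the terms $h_j-1-\log h_j$ changes by $O(\delta n)$, with a constant independent of $\delta$.

Let $\bar B(x)=\mathbf P(b>mx)$ for real $x$, so that $\int_0^\infty\bar B=1$. Choose $x_1$ with $\int_{x_1}^\infty\bar B=\delta$. By (A3) there is a constant $C$ with $\int_C^\infty\bar B\le\delta/2$ for all $n$. Hence $x_1\le C$ and $\bar B(x_1)\ge\delta/(2C)$.

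Put $s_1=y_1=0$ and, recursively,
$$\beta_j=\rho\bar B(x_j),\quad x_{j+1}=x_j-\frac{\mu_jh_j}{n\beta_j},\quad s_{j+1}=s_j+\frac1{n\beta_j},\quad y_{j+1}=y_j+\frac{p_j}{n\beta_j}.$$
The $\beta_j$ are non-decreasing, bounded, and bounded away from zero. So $\sum_j(\beta_{j+1}/\beta_j-1)=O(1)$, and
$$\int_{x_{n'+1}}^\infty\bar B\le\delta+\sum_{j\le n'}\frac{\mu_jh_j}{\rho n}\cdot\frac{\beta_{j+1}}{\beta_j}\le1-\delta .$$
It follows that $x_{n'+1}\ge\delta$.

Starting at time 0 with an empty line, cut time into consecutive phases $i=1,\dots,n'$. The integral of $\alpha$ over phase $i$ is $mh_i/(n\beta_i)$. The last phase ends at a time $T=O(m)$.

Under a new measure $\mathbf Q$, the intensity of the batches with $b>mx_i$ is divided by $h_i$ during phase $i$. Nothing else changes. The number $\nu_i$ of these batches in phase $i$ has mean $h_i$ under $\mathbf P$ and mean 1 under $\mathbf Q$. Therefore
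$$\log\frac{d\mathbf Q}{d\mathbf P}=\sum_{i\le n'}(h_i-1-\nu_i\log h_i),\tag{5}$$
where the $\nu_i$ are independent Poisson variables.

**Step 2: a moving barrier.** Let $s(0)=y(0)=0$, and in phase $i$ let
$$\dot s=\frac{\alpha}{mh_i},\qquad\dot y=p_i\dot s .$$
At the start of phase $i$ these functions equal $s_i$ and $y_i$. Put
$$\tau_j=s(t)-s_j,\qquad\zeta_j=x_j+y_j-y(t),\qquad f(\tau,z)=(\tau^+z^+)^2,$$
and $f_j(k)=f(\tau_j,\zeta_j-k/m)$. Then
$$\Phi(t)=\frac1n\sum_{j\le n'}f_j(X_j(t))$$
measures how far the stations are below the barrier $m\zeta_j$. We shall prove that $\mathbf E_{\mathbf Q}\Phi(T)=o(1)$.

The arguments of $f$ stay bounded from above. On such a region the derivatives $f_\tau$ and $f_z$ are non-negative, bounded, Lipschitz, and non-decreasing in both variables. Also
$$\tau_j-\tau_{j+1}=\frac1{n\beta_j},\qquad\zeta_j-\zeta_{j+1}=\frac{\mu_jh_j-p_j}{n\beta_j}\ge0.\tag{6}$$
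So the numbers $\omega_{j,k}=f_j(k-1)-f_j(k)\ge0$ are non-increasing in $j$.

Consider a time in phase $i$. Then $f_j\equiv0$ for $j>i$, and $\zeta_j\le x_j$ for $j\le i$. By (P1), an arrival lowers $n\Phi$ by
$$\sum_{k\le b}\omega_{F_k+1,k}=\sum_{j\le i}\ \sum_{Z_j<k\le b}(\omega_{j,k}-\omega_{j+1,k}).$$
All terms are non-negative. If $b>mx_j$, then $\omega_{j,k}=0$ for $k>b$, and the inner sum equals $f_j(Z_j)-f_{j+1}(Z_j)$. Since $x_j\ge x_i$, such batches arrive under $\mathbf Q$ with intensity $n\beta_j\dot s$. By (6) and Taylor's formula, the arrivals contribute to the drift of $\Phi$ at most
$$-\frac{\dot s}n\sum_{j\le i}\big[f_\tau+(\mu_jh_j-p_j)f_z\big]\Big(\tau_j,\zeta_j-\frac{Z_j}m\Big)+O\Big(\frac1{nm}\Big).\tag{7}$$

Put $H=n^{-1}\sum_j\mu_jf_z(\tau_j,\zeta_j-X_j/m)$. The services contribute at most $\sigma H/m+O(m^{-2})$. Write $\sigma/m=h_i\dot s+\dot g/m$. Then the services and the partial derivative in $t$ together contribute at most
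$$\frac{\dot s}n\sum_{j\le i}\big[f_\tau+(\mu_jh_i-p_i)f_z\big]\Big(\tau_j,\zeta_j-\frac{X_j}m\Big)+\frac{\dot gH}m+O\Big(\frac1{m^2}\Big).\tag{8}$$

By (4) and the definition of $p_j$,
$$0\le\mu_jh_i-p_i\le\mu_jh_j-p_j\qquad(j\le i).$$
Also $X_j\ge Z_j$. Hence the sum in (8) does not exceed the sum in (7). Since $\Phi(0)=0$ and $T=O(m)$,
$$\mathbf E_{\mathbf Q}\Phi(T)\le\frac1m\int_0^T\dot g(t)\,\mathbf E_{\mathbf Q}H(t)\,dt+o(1).$$

The function $\mathbf E_{\mathbf Q}H$ is bounded, and its derivative is $O(1/m)$. Indeed, the barrier moves at speed $O(1/m)$, a service changes $H$ by $O(1/(nm))$, and an arrival changes it by $O(b/(nm))$. As $|g|\le1$, integration by parts shows that the integral is $O(1)$. So $\mathbf E_{\mathbf Q}\Phi(T)=o(1)$.

**Step 3: conclusion.** For $n<j\le n+\delta n$ we have $\tau_j(T)\ge\delta$ and $\zeta_j(T)\ge x_{n'+1}\ge\delta$. If each of these stations holds fewer than $\delta m/2$ customers, then $\Phi(T)\ge\lfloor\delta n\rfloor\delta^4/(4n)$.

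Let $\mathcal A$ be the event that the original line loses at least $\delta m/2$ customers in $[0,T]$. By Step 2, $\mathbf Q(\mathcal A)\to1$. By (5) and Chebyshev's inequality,
$$\mathbf P(\mathcal A)\ge\frac12\exp\Big(-\sum_{i\le n'}(h_i-1-\log h_i)-n^{2/3}\Big).$$
By (1), $\pi_n\ge\delta m\,\mathbf P(\mathcal A)/(2\rho n\lceil T\rceil)$. Let $n\to\infty$ and then $\delta\to0$. ∎

It remains to choose the numbers $u_j$ and $h_j$. The maximizer $\theta_n$ in the definition of $I_n$ solves
$$\sum_j\frac{\mu_j}{1+\theta_n\mu_j}=\rho n,\qquad\text{whence}\qquad\frac{1-\rho}{\rho\mu_+}\le\theta_n\le\frac{1-\rho}\rho .$$
Apply Lemma 1 with $u_j=\mu_j$, along subsequences on which $\theta_n$ converges. This gives $R_n\ge I_n-o(1)$. If $D_n\to0$, we may instead take $u_j=1$ and $\theta=(1-\rho)/\rho$, which gives $R_n\ge I^*-o(1)$.

For an arbitrary order, let $J$ attain the maximum in $D_n$. Put $\xi=(V_J-J)/n$, so that $|\xi|=D_n\le1$, and
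$$h_j=\rho+\eta\xi\Big(\frac{V_J}n-\mathbf 1\{j\le J\}\Big),\qquad\eta=\min\Big(\frac{\rho\mu_-}{2\mu_+},\frac{\rho(1-\rho)}4\Big).$$
Then $\sum\mu_jh_j=\rho n$, $h_j\ge\rho/2$ and $p_j\le\mu_+\eta\le\mu_-h_j$. So Lemma 2 applies. Since $\sum(h_j-\rho)=\eta\xi^2n$ and $|h_j-\rho|\le\eta|\xi|$, Taylor's formula gives
$$\frac1n\sum_j(h_j-1-\log h_j)\le I^*-\frac{1-\rho}\rho\eta\xi^2+\frac{2\eta^2\xi^2}{\rho^2}\le I^*-\frac{(1-\rho)\eta}{2\rho}D_n^2 .$$

For the sorted orders take $h_j=1/(1+\theta_n\mu_j)$. Then $\sum\mu_jh_j=\rho n$ and $\sum(h_j-1-\log h_j)=nI_n$. If the speeds are non-decreasing, then $p_j=0$ and (4) holds. If they are non-increasing, then $p_j=\mu_+(h_j-h_1)$, and
$$\frac{p_j}{h_j}\le\frac{\mu_+\theta_n(\mu_+-\mu_-)}{1+\theta_n\mu_+}.$$
So (4) holds when $\theta_n\mu_+(\mu_+-2\mu_-)\le\mu_-$. Recalling that $\theta_n\le(1-\rho)/\rho$, we have proved the following result.

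**Theorem.** *Let (A1)–(A3) hold. There is $c_0>0$, depending only on $\rho$, $\mu_-$ and $\mu_+$, such that for every order of the stations*
$$I_n-o(1)\le R_n\le I^*-c_0D_n^2+o(1).$$
*Moreover:*

*(a) $R_n\to I^*$ if and only if $D_n\to0$.*

*(b) For the slowest-first order, $R_n=I_n+o(1)$.*

*(c) For the fastest-first order, $R_n=I_n+o(1)$ provided that*
$$(1-\rho)\mu_+(\mu_+-2\mu_-)\le\rho\mu_-.\tag{9}$$
*In particular, this holds for every $\rho\in(0,1)$ if $\mu_+\le2\mu_-$.*

An order with $D_n\to0$ always exists. Choose next a server with speed at most 1 if $V_j>j$, and one with speed at least 1 otherwise. Such a server is available because $V_n=n$. This *greedy* order has $D_n\le\mu_+/n$. For a uniformly random order, $D_n\to0$ in probability, by Hoeffding's inequality for sampling without replacement [5].

**Corollary 1.** *Under (A1)–(A3), the greedy order attains the best exponent $I^*$. For a uniformly random order, $R_n\to I^*$ in probability.*

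The fastest-first order has $D_n=(2n)^{-1}\sum|\mu_j-1|$. Since (A3) does not tie $m$ to $n$, the Theorem also gives a statement about a fixed batch size distribution, and this statement does not need (9).

**Corollary 2.** *Let (A1) and (A2) hold, let the batch size be geometric, and let $n^{-1}\sum|\mu_j-1|\ge\eta_0$ for a fixed $\eta_0>0$. There are $c>0$ and $n_0$ such that, whenever $n\ge n_0$ and $m\ge n_0$, the loss probability of the fastest-first order is at least $e^{cn}$ times that of the greedy order.*

Indeed, take $c=c_0\eta_0^2/8$. If no $n_0$ existed, the counterexamples would form a sequence satisfying (A1)–(A3) and contradicting the Theorem.

Finally we compare the line with the *blocking line*, in which a batch takes the first idle station and is never displaced. Denote its loss probability by $\pi_n^0$. Let the batches be geometric and $\alpha\equiv\sigma\equiv1$, and take $m$ as the unit of time. Then batches arrive at rate $\rho n$, and station $j$ serves a whole batch in an exponential time with rate $\mu_j$.

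As is classical [4, 8], the overflows from the first $j$ stations form a renewal process. Let $T_j$ be the time between two of them; $T_0$ is the time between arrivals. Station $j+1$ is busy just after each such overflow, so
$$\pi_n^0=\prod_{j=0}^{n-1}\mathbf Ee^{-\mu_{j+1}T_j}.$$

Fix $\varepsilon>0$, put $l=\lceil\varepsilon n\rceil$, and consider any $j$ for which
$$z_j=\frac{\rho n}{V_j-\mu_+\varepsilon n}\in(0,1-\varepsilon].$$
Starting from an overflow, let $Y$ be one plus the number of idle stations among the first $j$. Set $Y=0$ from the next overflow on. Until then $Y$ falls by one at rate $\rho n$. While $1\le Y\le l$, it rises by one at rate at least $\rho n/z_j$.

So the drift of $z_j^Y$ is non-positive for $Y\le l$, and at most $\rho nz_j^{\,l}$ otherwise. Hence $\mathbf P(T_j\le t)\le z_j+\rho nz_j^{\,l}t$. It follows that $\mathbf Ee^{-\mu_{j+1}T_j}\le z_j(1+o(1))$, uniformly over these $j$. Bounding the other factors by 1 and letting $\varepsilon\to0$, we obtain
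$$-\frac1n\log\pi_n^0\ge\frac1n\sum_{j=1}^n\log^+\frac{V_j}{\rho n}-o(1).\tag{10}$$

For the fastest-first order, $V_j-j$ is concave in $j$, vanishes at $0$ and $n$, and has the maximum $nD_n$. Thus $V_j\ge j+D_n\min(j,n-j)$. Also $\int_\rho^1\log(x/\rho)\,dx=I^*$. So if $D_n\ge\eta_0/2$, the right side of (10) exceeds $I^*$ by a positive constant. By the Theorem, no line with skipping has an exponent above $I^*+o(1)$. Arguing as for Corollary 2, we arrive at the last result.

**Corollary 3.** *Under the assumptions of Corollary 2, let the intensities be constant. There are $c>0$ and $n_0$ such that, whenever $n\ge n_0$ and $m\ge n_0$, the line with skipping, in any order, has a loss probability at least $e^{cn}$ times that of the fastest-first blocking line.*

## 4 Numerical example

In both examples $n$ is even, half of the servers have speed $4/3$, the other half have speed $2/3$, and $\rho=0.65$. The numbers are values of the limiting formulas of Section 3.

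### 4.1 Example 1

Let $\alpha(t)=1+\sin(2\pi t)$ and $\sigma(t)=1+\cos(2\pi t)$, and let the batch size satisfy (A3). Here $\mu_+=2\mu_-$, so (9) holds, and $\theta_n=1/2$. Therefore
$$I_n=\tfrac12\log\tfrac{20}9-0.325\approx0.0743,\qquad I^*=-0.35-\log0.65\approx0.0808 .$$

Both sorted orders have the limiting exponent $0.0743$. The alternating order has the limiting exponent $0.0808$, the same as a line of identical servers of speed 1. The same is true if the fast and the slow servers alternate in blocks of any length $o(n)$.

### 4.2 Example 2

Now let the intensities be constant and the batches geometric. For the fastest-first order, $V_j/n$ approaches $V(j/n)$, where $V(x)=\min(4x/3,\,(2x+1)/3)$. By (10), the exponent of the blocking line is asymptotically at least
$$\int_0^1\log^+\frac{V(x)}{0.65}\,dx\approx0.1210 .$$

Switching on the skipping policy lowers this exponent to $0.0743$. Rearranging the servers can bring it back only to $0.0808$. Thus the gain in utilization which [7, 13] observe for one station does not carry over to the total throughput of a long line of unequal servers.

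## 5 Conclusion

For a long line with large batches and the queue skipping policy, an order is optimal on the exponential scale exactly when it spreads the service capacity evenly. Slowest-first is a worst order, and under (9) so is fastest-first. The two extreme exponents depend only on the load and on the time-average speeds.

Several questions remain. We have not found the exponent of the fastest-first order when (9) fails, and we do not know whether it is then still independent of the batch size distribution. The thresholds in Corollaries 2 and 3 are not explicit. Since fastest-first is optimal for $m=1$, it would be useful to know the smallest line and the smallest mean batch size for which it ceases to be so.
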